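# Answer-on-Demand Linear Tabling of Loop-Free Programs Takes Θ(n log n) Expected Steps in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear tabling, as in SLT-resolution, keeps one derivation on a stack and never suspends a subgoal. When a later call wants an answer that is not yet tabled, a clause may have to be applied again, even if the program has no loops. We determine what this costs. Let $n$ be the number of steps in which an evaluator with suspension, working in Prolog's order, finds the first answer of a query or finds that there is none. For loop-free programs with cuts, under leftmost selection, we prove two matching bounds.

1. A randomized linear method takes $O(n\log n)$ expected steps, and its tables and stack have $O(n)$ expected entries. The eager strategy of linear tabling can take $\Omega(n^{3/2})$ steps, and the cost of the lazy strategy is not bounded in terms of $n$.
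2. Every linear method, deterministic or randomized, that learns the program only through the subgoals it selects needs $\Omega(n\log n)$ expected steps in the worst case to find a refutation. The hard programs are function-free. They have either all predicates tabled and bodies of $O(\log^2 n)$ literals, or one non-tabled predicate and bodies of at most four literals.

## 1 Introduction

Prolog evaluates a query by extending and shortening a single derivation. This lets it run on a stack, and it gives the cut a simple meaning. Tabling [12, 3] stores the answers of subgoals so that they need not be computed twice. In SLG-resolution [3] it also requires that unfinished computations be suspended and later resumed, which does not fit the stack discipline.

Shen, Yuan and You [10] designed SLT-resolution to have tabling without suspension. They call a method *linear* if it only extends the current derivation at its end or backtracks, and they give the handling of cuts as one main reason to want linearity. They state a time bound of $O(|P|N^{\Pi+3}\log N)$, against $O(|P|N^{\Pi+1}\log N)$ for SLG-resolution. Here $N$ bounds the number of atoms and $\Pi$ the length of clause bodies. They ascribe both extra factors of $N$ to linearity.

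The two factors have different causes. The first counts the iterations that loops make necessary. The second comes from their Theorem 5.4. A call produces one answer, a variant call wants the next answer and applies the same clause again, a third call wants one more, and so on. This needs no loop at all, and it is the subject of this paper.

Later work offers two strategies [14]. The *eager* strategy returns each answer at once, as SLT-resolution does, and so re-applies clauses. The *lazy* strategy computes all answers of a subgoal before returning any. It avoids re-application on loop-free programs, but it computes the answers that a cut was meant to prune. Mechanisms that prune and also avoid recomputation are known [9, 4], but they suspend computations or reorder the stack.

How close can a linear method come to those mechanisms? We measure a query by its *demand* $n$, the number of steps taken when every tabled subgoal is evaluated once and only as far as Prolog's order requires. For loop-free programs under leftmost selection, the answer is a factor of $\Theta(\log n)$.

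- We give a randomized linear method, *RLT-resolution*, with expected cost $O(n\log n)$ (Theorem 3.1). It allows cuts, function symbols and non-tabled predicates. Besides the answers, it stores a constant number of counters and pointers per subgoal. It performs some steps that Prolog would prune, so it assumes that steps have no side effects.
- No linear method that inspects the program only through selected subgoals finds refutations at worst-case expected cost $o(n\log n)$ (Theorem 4.1). The method may choose clauses and answers in any order, ignore cuts, toss coins, and use unlimited memory and computation.

The lower bound uses either bodies of $O(\log^2 n)$ literals or a non-tabled predicate. Some condition of this kind is necessary (Remark 4.1).

### 1.1 Notation and Terminology

A *program* is a finite sequence of definite clauses whose bodies may contain cuts. Negation as finite failure can be expressed by cut and failure in the usual way. Some predicates are declared *tabled*, and variant subgoals are identified. The top goal is $\leftarrow A_0$, where $A_0$ is a tabled atom. The leftmost subgoal is always selected.

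**Definition 1.1.** A *linear method* maintains a table and one derivation that starts at the top goal. It has two kinds of move.

1. An *extension* appends a goal to the derivation. It resolves the leftmost subgoal of the last goal with a program clause or with any answer in the table. If that subgoal is a cut, it deletes the cut.
2. *Backtracking* removes the last goal.

Whenever the sub-derivation for a tabled subgoal succeeds, the computed answer enters the table. The method sees the goals generated so far and the program clauses whose heads unify with their leftmost subgoals. Its next move may be any function of what it has seen and of random bits. Its *cost* is the number of extensions. It finds a *refutation* when it derives the empty goal.

The definition follows the notion of linearity in [10]. It leaves the pruning effect of cuts to the method. RLT-resolution respects cuts, and the lower bound holds whether or not a method does.

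## 2 The Demand of a Query

This section defines the yardstick against which linear methods are measured.

**Definition 2.1.** The *generator* of a tabled subgoal $A$ is Prolog's search for $\leftarrow A$, with one change. A tabled subgoal $B$ selected below the root is not resolved with program clauses. It is resolved with the answers of the generator of $B$, one after another.

The *items* of $A$ are its distinct answers, in the order in which its generator finds them, followed by an end mark if the search finishes. A *step* of a generator applies one clause, executes one cut, backtracks over one node, or fetches the next item for the selected subgoal. In the last case the step *requests* that item.

A generator is a deterministic, possibly infinite, sequence of steps. Its first step requests nothing.

**Definition 2.2.** A step *depends on* the previous step of its generator and on the step that produces the item it requests, if there are such steps. The *needed* steps are the step that produces the first item of $A_0$ and all steps on which it depends, directly or indirectly. Their number $n$ is the *demand*.

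The program is *loop-free* for $A_0$ if no cycle is reachable from $A_0$ in the graph that has an edge $A\to B$ whenever the generator of $A$ requests an item of $B$.

We consider only queries whose first item is produced, so $n$ is finite, and we assume $n\ge2$. An evaluator that keeps every generator suspended, and resumes it only to obtain a requested item, performs exactly the needed steps. A query for all answers is expressed by appending a failing subgoal.

**Example 2.1.** Consider the following program, with all predicates tabled and top goal $\leftarrow q$.

$$
\begin{array}{ll}
t(X)\leftarrow z,\ldots,z,\ d(X). & C_{t_1}\\
t(X)\leftarrow slow. & C_{t_2}\\
u(I)\leftarrow t(X),\ eq(X,I),\ !. & C_{u}\\
q\leftarrow d(I),\ u(I),\ eq(I,a). & C_{q}
\end{array}
$$

Here $a$ is a positive integer and $C_{t_1}$ has $a^2$ copies of $z$. The facts are $z$, $eq(X,X)$ and $d(1),\ldots,d(a)$. The subgoal $slow$ fails after an arbitrarily long computation.

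The demand is $n=\Theta(a^2)$, and $C_{t_2}$ is never needed. Under the eager strategy, $u(i)$ rejects $i-1$ tabled answers, applies $C_{t_1}$ to get the next one, and cuts the rest away. The cost is at least $a^3=\Omega(n^{3/2})$. The lazy strategy applies $C_{t_1}$ once, but it evaluates $slow$.

## 3 RLT-Resolution

In this section we define RLT-resolution ("randomized linear tabulated resolution") and bound its cost.

Example 2.1 suggests that a restarted generator should run on for a while after it has delivered the requested item. In doing so it may request missing items of other subgoals, whose generators then run on as well. The difficulty is to stop this cascade without knowing which steps are needed.

For each tabled subgoal $A$, let $pos(A)$ be the number of steps of its generator performed so far, initially $0$. The *weight* of $A$ is $w(A)=pos(A)+1$. Interrupted subgoals are collected in disjoint *groups*. The weight of a group is the total weight of its members. When a group is *dissolved*, its members belong to no group.

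**Definition 3.1 (RLT-resolution).** Let $c=32$. The main loop repeats the following: dissolve the group of $A_0$, if it has one, and call $run(A_0)$. The whole computation halts as soon as the first item of $A_0$ is produced.

The procedure $run(A)$ first *replays* the first $pos(A)$ steps of the generator of $A$. Then it repeatedly examines the next step $\sigma$ of that generator.

1. Suppose that $\sigma$ requests nothing, or requests an item in the table. With probability $c/(c+w(A))$, create a new group $\{A\}$ with *founder* $A$, and return. Otherwise *perform* $\sigma$: execute it, increase $pos(A)$, and table the item it produces, if any. If that item is the end mark, return.
2. Suppose that $\sigma$ requests a missing item of $B$, and $B$ is in no group. Call $run(B)$.
3. Suppose that $\sigma$ requests a missing item of $B$, and $B$ is in a group of weight $W$. With probability $W/(W+w(A))$, add $A$ to this group and return. Otherwise dissolve the group.

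This is a linear method. The search of $run(B)$ takes place below the goal in which $B$ is selected. After an answer to $B$ is found, the search backtracks instead of proceeding to the rest of the goal. Returning from $run(B)$ means backtracking to the goal in which $B$ was selected. A replay makes no calls, since the items it requests are already tabled.

In a loop-free program, a request never concerns a subgoal whose call of $run$ is still active. Also, $run$ is never called on a member of a group, so the weight and the next step of a member do not change. A group can be stored as a record holding its weight and a validity bit, to which its members point. Creating, joining and dissolving then take constant time.

**Theorem 3.1.** *On a loop-free program with demand $n$, RLT-resolution halts with probability $1$ and returns the first item of $A_0$. Its expected cost is $O(n\log n)$. The expected number of steps performed, not counting replays, is at most $24n$. Hence the expected number of tabled answers and the expected maximum length of the derivation are $O(n)$.*

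The proof takes four lemmas. At any moment, let $K$ be the number of steps performed and $D$ the total weight of the groups dissolved so far. Call a subgoal *known* once $run$ has been called on it.

**Lemma 3.2.** *The known subgoals have total weight at most $3K+1$.*

**Proof:** Their positions add up to $K$, and at most $K$ of them have a positive position. A known subgoal $B\ne A_0$ at position $0$ has produced no item. So the request that caused $run(B)$ is still the next step of some subgoal, and that subgoal has a positive position. Each subgoal has only one next step, so at most $K+1$ known subgoals are at position $0$. □

Call a group *spurious* if the next step of its founder is not needed. This is settled when the group is created, although the method cannot tell.

**Lemma 3.3.** *The main loop never dissolves a spurious group.*

**Proof:** Let $A$ be a member other than the founder. Its next step requests a missing item of an earlier member $B$. If that step is needed, so is the step of $B$ that produces the item. The latter has not been performed, and the needed steps of $B$ form an initial segment, so the next step of $B$ is needed. By induction, if the next step of any member is needed, then so is that of the founder. The next step of $A_0$ is needed until the computation halts. □

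Put $x_{-1}=0$ and $x_i=8n\cdot2^i$ for $i\ge0$. *Phase $i$* is the part of the computation in which $K$ grows from $x_{i-1}$ to $x_i$. Both arguments below are applied to the first $\tau$ coin tosses of a phase, which have finitely many outcomes. The bounds extend to the whole phase by monotone convergence as $\tau\to\infty$.

**Lemma 3.4.** *For $i\ge1$, phase $i$ is reached with probability at most $4^{1-i}$.*

**Proof:** Let $Y$ be the total weight of the existing spurious groups, and let $U$ be the number of performed steps that are not needed. We claim that $Y-cU$ is a martingale. By Lemma 3.3, only two kinds of event can change it. Write $w=w(A)$.

In case 1, when $\sigma$ is not needed, the expected change is

$$\frac{c}{c+w}\,w-\frac{w}{c+w}\,c=0 .$$

In case 3, when the group is spurious, the expected change is

$$\frac{W}{W+w}\,w-\frac{w}{W+w}\,W=0 .$$

Now condition on the history up to the start of a phase $i\ge1$, and put $x=x_{i-1}$. By Lemma 3.2, $0\le Y\le6x+1\le7x$ throughout the phase. So the expected increase of $U$ in the phase is at most $7x/32$. To reach phase $i+1$, the method must perform $x$ steps, of which at least $x-n\ge7x/8$ are not needed. By Markov's inequality, this has probability at most $1/4$. □

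**Lemma 3.5.** *Given that phase $i$ is reached, the expected increase of $D$ in it is $O(x_i\log x_i)$.*

**Proof:** Let $S=3x_i+1$, which bounds the total weight during the phase. Put

$$\psi(W)=W\bigl(1+\ln(S/W)\bigr),$$

and let $\Psi$ be the sum of $\psi(W)$ over the weights $W$ of the existing groups. Since $W\le\psi(W)\le W(1+\ln S)$ for $1\le W\le S$, we have $0\le\Psi\le S(1+\ln S)$.

We claim that $D+\Psi-c(1+\ln S)K$ is a supermartingale during the phase.

- When the main loop dissolves a group, $D$ rises by $W$ and $\Psi$ falls by $\psi(W)\ge W$.
- In case 1, the expected rise of $K$ is $w/(c+w)$, and that of $\Psi$ is at most $c(1+\ln S)\,w/(c+w)$.
- In case 3, the expected rise of $D$ is $Ww/(W+w)$. The expected change of $\Psi$ is

$$\frac{W}{W+w}\,\psi(W+w)-\psi(W)=-W\ln\Bigl(1+\frac wW\Bigr)\le-\frac{Ww}{W+w}.$$

Hence the expected increase of $D$ is at most $(1+\ln S)(S+cx_i)$. □

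**Proof of Theorem 3.1:** By Lemmas 3.4 and 3.5, the final values of $K$ and $D$ satisfy

$$E[K]\le 8n+\sum_{i\ge1}4^{1-i}x_{i-1}=24n,\qquad E[D]=\sum_{i\ge0}O(4^{-i}x_i\log x_i)=O(n\log n).$$

When $run(A)$ returns, either $A$ is in a group, or its generator has finished and $run(A)$ is never called again. So every call of $run(A)$ except the first follows a dissolution to which $A$ contributed $w(A)$. This contribution pays for the call and its replay. The first calls replay nothing, and by Lemma 3.2 there are at most $3K+1$ of them.

Every examination of a next step ends by performing a step, making a call, returning, or dissolving a group. Thus the total number of operations is $O(K+D+1)$. It has expectation $O(n\log n)$ and is finite with probability $1$.

Each generator is executed exactly as in Definition 2.1, so the item returned is the right one. A performed step tables at most one answer. The active calls concern distinct subgoals, so the derivation never has more than $K+1$ goals. □

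## 4 A Matching Lower Bound

In this section we show that the logarithmic factor cannot be removed.

**Theorem 4.1.** *There is a constant $\gamma>0$ with the following property. For every linear method and every sufficiently large $n$, there is a function-free, loop-free program whose top goal succeeds with demand at most $n$, and on which the expected cost of finding a refutation is at least $\gamma\,n\log n$. The program can be taken in either of two forms:*

1. *all predicates are tabled, and bodies have $O(\log^2n)$ literals;*
2. *all predicates but one are tabled, and bodies have at most four literals.*

A run that never finds a refutation counts as having infinite cost. We first define a random program, then bound what a linear method can learn about it, and finally count clause applications.

### 4.1 The Hard Programs

Let $L\ge4$, $H=2^L$ and $\mu=1/(8L)$. Take the complete ordered $L$-ary tree whose root $r$ has height $H-1$ and whose leaves have height $0$. Let $h(v)$ be the height of a vertex $v$.

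Write a height in binary as $h=2^{e_1}+\cdots+2^{e_p}$ with $e_1<\cdots<e_p$, so that $p\le L$. The *checkpoints* of $h$, and of the vertices of height $h$, are

$$t_0=h,\qquad t_i=t_{i-1}-2^{e_i}\quad(1\le i\le p).$$

We call $i$ the *index* of $t_i$. For instance, the checkpoints of $13$ are $13,12,8,0$.

Let $\beta(y)$ be the number of ones in the binary expansion of $y$. For $i\ge1$, the number $t_i$ is a multiple of $2^{e_i+1}$, and $h-t_i<2^{e_i+1}$. This gives the following.

**Fact 1.** *If $t$ is a checkpoint of $h$ and $0\le y\le h-t$, then $t$ is a checkpoint of $t+y$, with index $\beta(y)$.*

Each vertex $v\ne r$ independently receives an *expiry height* $\ell(v)$. For $1\le i\le p$ it equals the checkpoint $t_i$ of $v$ with probability $\mu2^{-e_i}$. Otherwise it equals $-1$. Thus $\Pr[\ell(v)\ne-1]\le2\mu$. Put $\ell(r)=-1$. We say that $v$ *survives* $t$ if $\ell(v)<t$.

**Definition 4.1.** Let $t$ be a checkpoint of $v$. If $t=h(v)$, the *$t$-path* of $v$ consists of $v$ alone. Otherwise it consists of $v$ followed by the $t$-path of the first child of $v$ that survives $t$. It is undefined if there is no such child, or if the $t$-path of that child is undefined.

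The paths of $v$ depend only on the expiry heights of proper descendants of $v$.

The program $P_\ell$ uses vertices and heights as constants. All its predicates are tabled, and its top goal is $\leftarrow got(r,0)$. The clause $C_{gen}$ has $L^2$ copies of $z$.

$$
\begin{array}{ll}
gen(V,T)\leftarrow z,\ldots,z,\ cp(V,T,U,S),\ try(U,S,T). & C_{gen}\\
try(nil,nil,T). & C_{try_1}\\
try(U,S,T)\leftarrow vertex(U),\ got(U,S),\ next(U,S,T,U',S'),\ try(U',S',T). & C_{try_2}\\
got(U,S)\leftarrow gen(U,X),\ eq(X,S),\ !. & C_{got}
\end{array}
$$

The facts are $z$, $eq(X,X)$, and the following.

- For each vertex $v$ there are the facts $vertex(v)$ and $cp(v,t_0,nil,nil)$. These are followed by $cp(v,t_i,v_1,h(v)-1)$ for $i=1,\ldots,p$, where $v_1$ is the first child of $v$.
- For each $v\ne r$ and all checkpoints $s\ge t$ of $v$, there is at most one fact $next(v,s,t,u,s')$.
  - If $\ell(v)=s$, then $u$ is the next sibling of $v$ and $s'=h(v)$. There is no fact if $v$ is a last child.
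  - If $\ell(v)\ne s$ and $s>t$, then $u=v$ and $s'$ is the checkpoint of $v$ that follows $s$.
  - If $\ell(v)\ne s$ and $s=t$, then $u=s'=nil$.

Informally, an answer $gen(v,t)$ reports that the $t$-path of $v$ has been traced. Only after this report can one look up whether $v$ expires at $t$. If it does, the work done under $v$ below height $t$ is wasted. Frequent reports force re-applications of $C_{gen}$, and rare reports cause waste.

The call $try(v_1,h(v)-1,t)$ runs through the children of $v$ in order, and through the checkpoints $s\ge t$ of each child. It leaves a child at its expiry height. It reaches $try(nil,nil,t)$ only from $try(u,t,t)$, where $u$ is the first child that survives $t$. Recursive calls go to a later checkpoint, a later sibling or a child, so $P_\ell$ is loop-free.

**Lemma 4.2.** *There is a constant $C$ such that, with probability at least $3/4$, the top goal of $P_\ell$ succeeds with demand at most $CHL^2$.*

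**Proof:** We assign *targets* to some vertices. The root has target $0$. If $v$ has a target $t<h(v)$, then each child $u$, up to and including the first that survives $t$, receives the target $\max(t,\ell(u))$. If no child survives $t$, all children receive targets by the same formula.

Let $\nu(h,t)$ be the expected number of vertices with targets in the subtree of a vertex of height $h$ and target $t$. We show by induction on $h$ that

$$\nu(h,t)\le2(h-t+1).$$

This is clear for $t=h$, so let $t<h$. The surviving child contributes at most $\nu(h-1,t)\le2(h-t)$. The $j$-th child receives a target with probability at most $(2\mu)^{j-1}$, independently of its expiry height and its subtree. Let $e_i$ and $t_i$ now refer to the height $h-1$. By induction $\nu(h-1,t_i)\le4\cdot2^{e_i}$, so the children that do not survive contribute at most

$$\sum_{j\ge1}(2\mu)^{j-1}\sum_i\mu2^{-e_i}\cdot4\cdot2^{e_i}\le8\mu L=1 .$$

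Adding $1$ for the vertex itself completes the induction.

So the expected number of vertices with targets is at most $2H$, and this number exceeds $16H$ with probability at most $1/8$. Whether a vertex has a target is independent of the expiry heights of its children. Hence the probability that some inner vertex with a target has no child with $\ell=-1$ is at most $2H(4L)^{-L}\le1/8$.

Suppose that neither of these events occurs. By induction on the height, a vertex $v$ with target $t$ yields the answers $gen(v,t_0),gen(v,t_1),\ldots,gen(v,t)$ in this order. In doing so it requests answers only from children that have targets, and only down to those targets. Here we use that the cut in $C_{got}$ prevents further requests on backtracking. In particular, the top goal succeeds.

Each vertex $v$ with a target accounts for $O(L^2)$ needed steps. The generator of $gen(v,X)$ takes $O(L^2)$ steps. The $O(L)$ generators for $got$ and $cp$ take $O(L)$ steps each. The remaining $O(L^2)$ generators take $O(1)$ steps each. □

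### 4.2 What a Linear Method Can Learn

Fix a deterministic linear method, and stop it after at most $Q$ extensions.

Consider one application of $C_{gen}$ to a subgoal $gen(v,X)$. It is *opened* when all its copies of $z$ have been resolved for the first time. From then until backtracking removes the application, we call it a *frame* of $v$. Every frame has $L^2$ extensions of its own. So the number $F$ of frames in the run satisfies

$$F\le Q/L^2. \tag{1}$$

**Definition 4.2.** A vertex is *entered* once one of its frames has been opened. A vertex $v$ has *reached* its checkpoint $t$ if its $t$-path is defined and all vertices of that path are entered. The *age* of $v$ is the largest index of a checkpoint that it has reached, or $-1$ if there is none.

Ages never decrease, and they change only when a frame is opened.

**Lemma 4.3.**

1. *A $next$ subgoal is selected only with its first three arguments ground. If the first two are $v$ and $s$, then $gen(v,s)$ is already in the table.*
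2. *When $gen(v,t)$ enters the table, $v$ has reached $t$.*

**Proof:** By induction on the moves, all tabled answers are ground, $try$ and $got$ are called with ground arguments, and $gen$ is called with a vertex as its first argument. In $C_{try_2}$, the subgoal $got(v,s)$ precedes $next(v,s,\ldots)$. The first success of $got(v,s)$ uses $C_{got}$ and the answer $gen(v,s)$. This proves point 1.

For point 2 we use induction on the height. The first derivation of $gen(v,t)$ takes place in a frame of $v$, so $v$ is entered. If $t<h(v)$, then $try(v_1,h(v)-1,t)$ has succeeded. Every tabled answer was first derived by a program clause. So we can follow the $next$ facts from this subgoal to $try(nil,nil,t)$, and every $got$ subgoal on the way has succeeded. The last of them is $got(u,t)$, where $u$ is the first child that survives $t$. Hence $gen(u,t)$ is in the table, and $u$ has reached $t$. □

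The next lemma is the place where the stack discipline is used.

**Lemma 4.4.** *For a given run there are integers $m(v)\ge0$ and sets of indices $J(v)$ with the following properties.*

1. *We have $\sum_v m(v)\le2F$ and $|J(v)|\le2m(v)$. If $v$ is entered, then $m(v)\ge1$.*
2. *Suppose that $i\notin J(v)$ and that $gen(v,t_i)$ enters the table. Then some $j\in J(v)$ is larger than $i$ and at most the age of $v$ at that moment.*

**Proof:** The *predecessor* of a frame is the preceding application of $C_{gen}$ in the derivation, if there is one. Since selection is leftmost, the predecessor has already been opened. Cut the lifetime of each frame $\varphi$ into *rounds*, at the moments when a frame with predecessor $\varphi$ is opened. Let $m(v)$ be the total number of rounds of the frames of $v$. Each opening starts one round of the new frame and at most one round of its predecessor. So $\sum_v m(v)\le2F$.

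A *choice* in $\varphi$ is an extension that resolves the $cp$ subgoal of $\varphi$. It binds $T$ to a checkpoint, whose index we call the index of the choice. Immediately after a choice, $\varphi$ is the last application of $C_{gen}$ in the derivation. So the first frame opened afterwards, if $\varphi$ is still present, has predecessor $\varphi$. This shows:

$(*)$ If a frame is opened after a choice in $\varphi$ and while $\varphi$ is present, then the round containing that choice is over.

Consequently, for a frame of $v$, the age of $v$ is the same at all choices of one round. For each round that contains a choice, put two numbers into $J(v)$: this age, and the index of the last choice of the round. Point 1 now holds.

For point 2, let $gen(v,t_i)$ first be derived in the frame $\varphi$. The latest choice $\sigma$ in $\varphi$ has index $i$. Let $j\in J(v)$ be the age of $v$ at $\sigma$. Suppose that $j<i$. By Lemma 4.3 the age has since grown to at least $i$, so a frame has been opened. By $(*)$, $\sigma$ is the last choice of its round. Then $i\in J(v)$, contrary to the assumption. Hence $j\ge i$, and $j\ne i$ because $i\notin J(v)$. □

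### 4.3 Counting the Frames

We give each vertex a value and show that, in expectation, this value is paid for by its rounds or by the value of the vertices wasted below it. In the sum over all vertices, the wasted ones cancel.

**Definition 4.3.** Let $i$ be the largest index such that $v$ survives $t_i$ and has reached $t_i$ by the end of the run. The *value* of $v$ is $f(v)=i^2$, or $0$ if there is no such index. The *owner* of a vertex $u$ is its lowest proper ancestor $v$ with $\ell(v)>h(u)$, if there is one. The *waste* $\lambda(v)$ is the total value of the vertices owned by $v$.

**Lemma 4.5.** *For every $v\ne r$,*

$$E[f(v)]\le E[\lambda(v)]+1728\,L\,E[m(v)].$$

**Proof:** Fix the expiry heights of all other vertices. It suffices to prove the inequality for expectations over $\ell(v)$ alone.

Let $R$ be the run with $\ell(v)=-1$, and let $R_i$ be the run with $\ell(v)=t_i$. Their programs differ only in the facts $next(v,t_i,\ldots)$. By Lemma 4.3(1), the two runs agree up to and including the move that tables $gen(v,t_i)$. They agree entirely if there is no such move. The paths of $v$ do not depend on $\ell(v)$, so $v$ has the same age in both runs as long as they agree.

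Let $\rho$ be the final age of $v$ in $R$, and let $m$ and $J$ be $m(v)$ and $J(v)$ in $R$. If $i>\rho$, then $R_i$ agrees with $R$ entirely, by Lemma 4.3(2). If $i\le\rho$, then $f(v)<i^2$ in $R_i$, since $v$ does not survive $t_i$ or any later checkpoint. So $f(v)\le\max(\rho,0)^2$ in every run. We may therefore assume $\rho\ge1$, and then $m\ge1$.

Arrange the set $(J\cap[0,\rho])\cup\{0,\rho\}$ in increasing order. It has at most $2m+1\le3m$ pairs of consecutive elements. Let $j<j'$ be such a pair, and put $s=j'-j$.

Suppose first that $s\ge2$, and let $i=j+1$, so that $i\notin J$. We claim that in $R_i$ the age of $v$ becomes at least $j'$. If $R$ tables $gen(v,t_i)$, this holds at that moment by Lemma 4.4(2). If it does not, the runs agree and the final age is $\rho\ge j'$.

Thus in $R_i$ the vertex $v$ reaches $t_a$ for some $a\ge j'$. Consider the vertices of its $t_a$-path at the heights $t_a+y$, where $0\le y<2^{e_a}$. These heights are below $t_{a-1}$, and $t_{a-1}\le t_i=\ell(v)$. All vertices of the path other than $v$ survive $t_a$, so none of them owns a vertex of the path. Hence $v$ owns the vertices under consideration.

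Each of these vertices has reached $t_a$ and survives it. By Fact 1, the one at height $t_a+y$ has value at least $\beta(y)^2$. Since $\beta(y)$ has mean $e_a/2$, in $R_i$ we have

$$\lambda(v)\ge2^{e_a}e_a^2/4 .$$

Now $e_a\ge a-1\ge j'/2$ and $e_a-e_i\ge a-i\ge s-1$. The run $R_i$ has probability $\mu2^{-e_i}$. So its contribution $g_i$ to $E[\lambda(v)]$ satisfies

$$g_i\ \ge\ \frac{\mu\,2^s\,j'^2}{32}\ \ge\ \frac{\mu\,s^2j'^2}{36},$$

where we used that $2^s\ge8s^2/9$ for integers $s\ge2$. By the inequality of arithmetic and geometric means,

$$j'^2-j^2\le2sj'\le g_i+36/\mu .$$

If instead $s=1$, then $j'^2-j^2\le2L\le36/\mu$.

Different pairs use different indices $i$. Summing over the pairs, with $36/\mu=288L$, gives

$$E[f(v)]\le\rho^2\le E[\lambda(v)]+864\,L\,m .$$

Finally, $m\le2E[m(v)]$, because $R$ has probability at least $1/2$. □

**Proof of Theorem 4.1:** Sum Lemma 4.5 over all $v\ne r$. The root neither owns a vertex nor has an owner, so $\sum_{v\ne r}\lambda(v)$ is the total value of the vertices that have owners. All sums are finite. With Lemma 4.4(1) and (1), we obtain

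$$E\Bigl[\ \sum_{v\ne r,\ v\text{ has no owner}}f(v)\Bigr]\ \le\ 3456\,L\,E[F]\ \le\ \frac{3456\,Q}{L}. \tag{2}$$

Suppose that the run finds a refutation. Then $gen(r,0)$ is in the table, so $r$ has reached $0$. All vertices of its $0$-path have $\ell=-1$. Hence they have no owners, and the one at height $h$ has value $\beta(h)^2$. Since $H\ge4L$, the sum in (2) is then at least

$$\sum_{h=0}^{H-2}\beta(h)^2=\frac{HL(L+1)}4-L^2\ge\frac{HL^2}4 .$$

Therefore, if a deterministic method finds a refutation within $Q$ extensions with probability $\pi$ over $\ell$, then

$$Q\ge\pi HL^3/13824. \tag{3}$$

Now take any linear method, possibly randomized. Let $q$ be its largest expected cost over the programs $P_\ell$ that satisfy the conclusion of Lemma 4.2. We may assume that $q$ is finite. On each of these programs the method finds a refutation within $2q$ extensions with probability at least $1/2$. For random $\ell$ it does so with probability at least $3/8$. Some fixed value of its random bits achieves at least this probability, so (3) gives $q=\Omega(HL^3)$.

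Given $n$, choose the largest $L$ with $C\,2^LL^2\le n$. Then $HL^2=\Theta(n)$ and $L=\Theta(\log n)$, so $q=\Omega(n\log n)$. Bodies have at most $L^2+2$ literals. This proves the first form.

For the second form, replace the copies of $z$ by the single subgoal $pad(L^2)$. The predicate $pad$ is not tabled. It is defined by $pad(0)$ and $pad(I)\leftarrow succ(J,I),pad(J)$, with facts for $succ$ on $0,\ldots,L^2$. This prefix also takes $O(L^2)$ generator steps, costs at least $L^2$ extensions in every frame, and calls neither $gen$ nor $next$. The proof used nothing else about the prefix. □

**Remark 4.1.** Suppose that all predicates are tabled and that bodies have at most $\Pi$ literals. A method can then record the current branch of each generator and rebuild it with at most $\Pi+1$ extensions. If it runs a generator only until the requested item appears, each rebuilding can be charged to a needed step. Its cost is $O(n\Pi)$. So the first form of Theorem 4.1 would be false for bodies of length $o(\log n)$.

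**Remark 4.2.** The cut in $C_{got}$ only stops a ground subgoal after its first answer. If Definition 2.1 is changed so that the generators of ground subgoals always stop there, the cut can be deleted. With that measure of demand, Theorem 4.1 holds for positive programs.

**Remark 4.3.** The programs $P_\ell$ are far larger than their demand. Theorem 4.1 is a bound in terms of $n$, not of program size. It does not cover methods that read the facts other than through selected subgoals.

## 5 Related Work

The question studied here comes from Theorem 5.4 and Section 6 of Shen, Yuan and You [10], although our proofs use none of their results. The use of a clause prefix that must be recomputed at each application follows their Example 5.5, which they attribute to Demoen, Sagonas and Zhou. That example has loops and concerns one particular method. Cuts in linear tabling are treated in [11].

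Zhou, Sato and Shen [14] compare the eager and lazy strategies. They recommend the first for programs with cuts and the second for finding all answers. Their semi-naive optimization, and the techniques of [6, 1], reduce the cost of re-evaluating looping subgoals. To our knowledge, no earlier linear method has a near-linear bound in terms of the demand for arbitrary loop-free programs. We also know of no earlier superlinear lower bound for all linear methods on such programs.

Just enough tabling [9] supports pruning without recomputation by suspending the pruned computations. Swapping evaluation [4] turns a consumer that runs out of answers into the generator by reordering the stacks. Our notion of demand is an idealized step count for evaluation of this kind. It does not charge for saving or moving stack segments. Theorems 3.1 and 4.1 show that on loop-free programs, in the worst case, such mechanisms save a factor of $\Theta(\log n)$ in expected derivation steps over the best linear method.

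Several tools come from elsewhere. Koppel, Scherer and Solar-Lezama [7] use replay in place of saved continuations, and note that its overhead can be arbitrarily large. The coin in case 3 of Definition 3.1 is the one used in weighted reservoir sampling [2]. The checkpoints are those of a Fenwick tree [5], and the passage from deterministic to randomized methods is Yao's averaging argument [13]. A logarithmic price for an unknown time scale also occurs in restarting Las Vegas algorithms [8]. There the runs are independent, whereas here they are nested and share their tables.

## 6 Conclusion

We have isolated the cost of re-applying clauses in linear tabling from the cost of loops. For loop-free programs under leftmost selection, the best worst-case expected cost of a linear method, in the sense of Definition 1.1, is $\Theta(n\log n)$, where $n$ is the demand. RLT-resolution attains this bound with plain replay and two coin-tossing rules.

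Three questions remain open. We do not know whether a deterministic linear method can achieve $O(n\log n)$. For fully tabled programs, the body length needed to force the logarithmic factor lies between $\Omega(\log n)$ and $O(\log^2n)$. Finally, RLT-resolution does not handle loops, so using it for the full well-founded semantics would require combining it with answer iteration.
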